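# Composable Core-sets for Coverage Maximization in Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max $k$-coverage is the standard example of an objective without good composable core-sets. Indyk, Mahabadi, Mahdian and Mirrokni showed that core-sets of size polynomial in $k$ lose a factor of nearly $\sqrt k$, using instances of VC-dimension at least $\sqrt k$. We ask what a core-set of size $k^\beta$ can achieve when the data has VC-dimension at most $D$, for fixed $D\ge2$ and $\beta\ge1$ as $k\to\infty$.

For $\beta\le D$, the best deterministic factor is $\Theta(k^{\min\{1/2,\,1-\beta/D\}})$. For $\beta>D$ it is a step function of $\beta$: it converges to $1+1/\lfloor\frac{\beta-1}{D-1}\rfloor$ whenever $\frac{\beta-1}{D-1}$ is not an integer. Our construction for this range is not known to run in polynomial time. If the dimension bound is promised only for each block of the data separately, the limit becomes $1+1/\lfloor\beta/D\rfloor$ whenever $\beta/D$ is not an integer, and it is attained in polynomial time. Thus a promise about data that a core-set never sees can make it polynomially smaller.

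**Keywords:** Core-set; Maximum coverage; VC-dimension; Lower bounds

## 1. INTRODUCTION

A composable core-set lets each block of a large data set be summarized in isolation. Every block keeps a few of its items, and the kept items together contain a good solution for the whole data set. This gives map-reduce and streaming algorithms with no further work.

Indyk, Mahabadi, Mahdian and Mirrokni [9] studied such core-sets for diversity maximization and found two kinds of behavior. For most measures built from pairwise distances, $k$ points per block give a constant factor. Now suppose that the items are sets of topics, and the goal is to cover the most topics with $k$ items. Then no core-set of size $k^\beta$ achieves a factor below $\sqrt k/\log k$.

In their hard instance, a block contains *every* $\sqrt k$-subset of $k$ topics. Many set systems are far simpler than this. Root paths in a taxonomy, disks in the plane and halfspaces in a fixed dimension all have bounded VC-dimension. This leads to our question: *if the data has VC-dimension $D$, what accuracy does a composable core-set of size $k^\beta$ provide?*

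The question has two readings. Under the **global promise**, the union of the blocks has VC-dimension at most $D$. Under the weaker **local promise**, each block does. A core-set sees only its own block, so one might expect the same answer in both cases. The answers turn out to differ.

**Our results.** We determine the trade-off under both promises.

**Theorem 1.** *Fix an integer $D\ge1$ and a real $\beta\ge1$, and let $k\to\infty$. The best factor of a deterministic composable core-set of size $k^\beta$ for max $k$-coverage is as follows.*

1. *If $\beta\le D$, it is $\Theta(k^{\min\{1/2,\,1-\beta/D\}})$ under either promise.*
2. *If $\beta>D$ and $\beta/D$ is not an integer, it tends to $1+1/\lfloor\beta/D\rfloor$ under the local promise.*
3. *If $\beta>D\ge2$ and $\frac{\beta-1}{D-1}$ is not an integer, it tends to $1+1/\lfloor\frac{\beta-1}{D-1}\rfloor$ under the global promise.*

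*For randomized core-sets, the answer in case 1 is $\Theta(k^{\min\{1/2,\,(D-\beta)/(D+1)\}})$, and the answers in cases 2 and 3 are unchanged.*

| Target factor | Size, local promise | Size, global promise |
|---|---|---|
| $2+\epsilon$ | $k^{D}$ | $k^{D}$ |
| $3/2+\epsilon$ | $k^{2D}$ | $k^{2D-1}$ |
| $4/3+\epsilon$ | $k^{3D}$ | $k^{3D-2}$ |
| $1+1/m+\epsilon$ | $k^{mD}$ | $k^{m(D-1)+1}$ |

**Table 1:** Optimal sizes up to $k^{o(1)}$ factors, for fixed $D\ge2$, fixed $m$, and sufficiently small fixed $\epsilon>0$.

Bounded dimension therefore removes the barrier of [9], and size $O(k^D)$ gives a constant factor. However, a factor of $1+\epsilon$ needs an exponent of $k$ that grows like $1/\epsilon$, already at $D=2$. Between two rows of Table 1, a polynomial increase in size does not improve the limiting factor at all. In the other direction, case 1 with $D=\lceil2\beta\rceil$ removes the logarithm from the lower bound of [9], using instances of constant dimension.

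The upper bounds allow weighted topics, and those in cases 1 and 2 take polynomial time. The lower bounds use unit weights and hold regardless of running time. They concern all set systems of dimension $D$, not any particular geometric family.

**Our techniques.** Our core-sets cut each item into $m+1$ layers. For each layer, they keep a substitute that gives up only that layer. The substitute agrees with the item on the earlier layers, and it replaces the later layers by an equal weight of topics that the solution does not otherwise use. Giving up the lightest layer loses a $1/(m+1)$ fraction.

By Haussler's packing theorem, each layer multiplies the size by $O(k^D)$. The global promise saves a factor of $k$ in every layer after the first. The reason is that the $k$ optimal items lie in well-separated classes, which must share a single packing budget of $O(k^D)$. A block does not know on which topics this budget is measured, so we prepare for every possibility at once.

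The lower bounds hide each optimal item in a symmetric tree of polynomial curves. Any other item leaves the hidden path somewhere, and it wastes the layer where it does so.

**Related Work.**

*Core-sets for coverage:* Keeping $k$ greedy items per block gives a factor of $O(\sqrt k)$ [3]. Constant factors are possible if the items are partitioned at random [3, 10]. Assadi and Khanna [1] give trade-offs for interactive protocols. We know of no earlier factor $o(\sqrt k)$ for arbitrary partitions and size polynomial in $k$ under a VC-dimension bound. For pairwise measures, bounded doubling dimension gives a factor of $1+\epsilon$ with size linear in $k$ [5]. Theorem 1 rules out the analogous statement for coverage when $D\ge2$.

*Coverage in bounded VC-dimension:* Badanidiyuru, Kleinberg and Lee [2] gave a fixed-parameter approximation scheme, which Bhore, Chan and Manurangsi [4] made faster. These algorithms see the whole input. The pattern of alternating greedy runs with an enumeration of traces comes from this line of work. Exchanging disjoint petals is in the spirit of sunflower arguments [7].

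*Lower bounds:* Hiding a valuable set among look-alikes that mostly cover shared topics is the idea behind the lower bounds in [9, 1]. Graphs of polynomials are the designs of Nisan and Wigderson [12]. Chakrabarti and Wirth [6] use a different hierarchy of algebraic sets for streaming set cover.

## 2. PRELIMINARIES

There is a finite set of *topics* with positive weights, and $\mu(Y)$ denotes the total weight of a set $Y$ of topics. An *item* is a set of topics. For a family $S$ of items, $div_k(S)$ is the largest weight of a union of at most $k$ of them. A set $Z$ of topics is *shattered* by $S$ if every subset of $Z$ equals $e\cap Z$ for some $e\in S$. The *VC-dimension* of $S$ is the largest size of a shattered set.

**Definition 1** (following [9]). A map $c$ with $c(S)\subseteq S$ and $|c(S)|\le s$ is an *$\alpha$-composable core-set of size $s$* under a given promise if
$$div_k\big(c(S_1)\cup\dots\cup c(S_L)\big)\ge \tfrac1\alpha\, div_k(S_1\cup\dots\cup S_L)$$
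for all blocks $S_1,\dots,S_L$ that satisfy the promise. Blocks may overlap. For a randomized map, the left side is replaced by its expectation.

We use three standard tools.

### 2.1 Greedy Algorithm

*Greedy on $F$ outside $K$* chooses $g_1,g_2,\dots\in F$, with repetitions allowed. Each $g_j$ maximizes the weight of its *petal* $g_j\setminus(K\cup g_1\cup\dots\cup g_{j-1})$. Unless stated otherwise, $K=\emptyset$. The petals are pairwise disjoint, and for every $e\in F$,
$$\mu\big(e\setminus(K\cup g_1\cup\dots\cup g_t)\big)\le\text{the weight of each of the first $t$ petals.}\tag{1}$$
For $K=\emptyset$, the first $k$ choices cover weight at least $div_k(F)/2$ [11].

### 2.2 Nets

For a set $Y$ of topics, let $d_Y(e,e')=\mu((e\triangle e')\cap Y)$. A family is *$\delta$-separated on $Y$* if all its pairwise distances exceed $\delta$. A *$\delta$-net of $F$ on $Y$* is a maximal $\delta$-separated subfamily. We split $F$ into *classes* by assigning each item to a net item within distance $\delta$, called the *center* of the class. Each center lies in its own class, and two items of one class are within distance $2\delta$.

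Haussler [8] proved that a family of VC-dimension at most $D$ that is $\eta$-separated under a probability measure has at most $\mathrm e(D+1)(2\mathrm e/\eta)^D$ members, for $0<\eta\le1$. Since $\mathrm e(D+1)\le(2\mathrm e)^D$ and $4\mathrm e^2<30$, we obtain the following form.

**Lemma 1.** *Let $\mu(Y)\le W$ and $0<\delta\le W$. A family of VC-dimension at most $D$ that is $\delta$-separated on $Y$ has at most $(30W/\delta)^D$ items.*

### 2.3 Sampling

The next lemma is an instance of Maurey's empirical method [13].

**Lemma 2.** *Let $u>0$, and suppose that $\mu(e\setminus K)\le u$ for all $e$ in a nonempty family $F$. For every $t\ge1$ there is a multiset $Q$ of $t$ items of $F$ such that, for every set $B$ of topics,*
$$\operatorname*{avg}_{e\in Q}\mu(e\setminus(K\cup B))\ \ge\ \operatorname*{avg}_{e\in F}\mu(e\setminus(K\cup B))-\sqrt{2u\,\mu(B)/t}-u\sqrt{2/t}.$$

*Proof.* Draw the items of $Q$ independently and uniformly. Let $\psi$ be the average of the indicator functions of $e\setminus K$ over $Q$, minus their average over $F$. By independence, $\mathbb E\int\psi^2d\mu\le u/t$ and $\mathbb E(\int\psi\,d\mu)^2\le u^2/t$. So some $Q$ satisfies
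$$\frac1u\int\psi^2d\mu+\frac1{u^2}\Big(\int\psi\,d\mu\Big)^2\le\frac2t.$$
The difference of the two averages in the lemma is $\int\psi\,d\mu-\int_B\psi\,d\mu$. The first term is at least $-u\sqrt{2/t}$. By Cauchy–Schwarz, $\int_B\psi\,d\mu\le\sqrt{2u\,\mu(B)/t}$. □

## 3. COMPOSABLE CORE-SETS FOR COVERAGE

Throughout this section, $C$ is the union of the core-sets, $\mathrm{OPT}$ is the optimum over all blocks, and $\lambda=\mathrm{OPT}/k$. We ignore blocks that cover no topic. Fix an optimal solution $o_1,\dots,o_k$, and for each $h$ fix a block containing $o_h$. The sets
$$P_h=o_h\setminus(o_1\cup\dots\cup o_{h-1})$$
are pairwise disjoint and have total weight $\mathrm{OPT}$.

### 3.1 Size up to $k^D$

Part (a) of the next lemma is known [3], and we include its short proof.

**Lemma 3.** *(a) Keeping the first $k$ greedy items gives a factor of $O(\sqrt k)$.*

*(b) Let $1\le\rho\le k$, and let $Y$ be the union of the first $\rho$ greedy items of a block. Keep these items, and keep each item of a $(\mu(Y)/\rho)$-net of the block on $Y$ with probability at least $p$. This gives a factor of $1/p+2k/\rho$. Under the local promise, the net has at most $(30\rho)^D$ items.*

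*Proof.* (a) Let $A=div_k(C)$ and $t=\lceil\sqrt k\rceil$. Let $X$ be the union of the first $k$ greedy items of $C$. By (1), each item of $C$ has weight at most $A/k$ outside $X$. Also by (1), the first $t$ greedy items in the block of $o_h$ miss at most $A/t$ of $o_h$. Hence $\mu(o_h\setminus X)\le A/t+tA/k$, and $\mathrm{OPT}\le(1+k/t+t)A$.

(b) Let $A=\mathbb E\,div_k(C)$. The greedy items are always kept, so $\mu(Y)\le A$ in every block. Let $e_h$ be the center of the class of $o_h$. It misses at most $\mu(Y)/\rho$ of $o_h$ inside $Y$. By (1), it misses at most the same amount outside $Y$. The kept items among $e_1,\dots,e_k$ form a feasible solution, so
$$A\ge p\sum_h\mu(e_h\cap P_h)\ge p\,(\mathrm{OPT}-2kA/\rho).$$
The size of the net follows from Lemma 1. □

### 3.2 The Local Promise

We first reduce the analysis to one optimal item at a time. A substitute for $o_h$ earns credit for covering $P_h$, and also for covering topics outside one fixed set $B$.

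**Lemma 4.** *There is a set $B\supseteq o_1\cup\dots\cup o_k$ with $\mu(B)\le2\,\mathrm{OPT}$ such that $div_k(C)\ge\mathrm{OPT}-\sum_h\mathrm{loss}(h)$, where*
$$\mathrm{loss}(h)=\mu(P_h)-\max_{e\in C}\big[\mu(e\cap P_h)+\mu(e\setminus B)\big].$$

*Proof.* Let $B_1=o_1\cup\dots\cup o_k$. For $h=1,\dots,k$, choose $e_h\in C$ to maximize $\mu(e_h\cap P_h)+\mu(e_h\setminus B_h)$, and put $B_{h+1}=B_h\cup e_h$. Let $B=B_{k+1}$. It is a union of $2k$ items, so $\mu(B)\le2\,\mathrm{OPT}$.

The $2k$ sets $e_h\cap P_h$ and $e_h\setminus B_h$ are pairwise disjoint and are covered by $e_1,\dots,e_k$. Since $B_h\subseteq B$, the two sets with index $h$ have total weight at least $\mu(P_h)-\mathrm{loss}(h)$. □

From now on $m\ge1$ is an integer and $1/\epsilon\ge4$ is an integer. For a block $S$, let $V$ be the weight covered by its first $k$ greedy items, and put
$$u=V/k,\qquad\delta=\epsilon u.$$
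These quantities depend on the block, and always $u\le\lambda$. The core-set consists of the items kept by REFINE$(S,\emptyset,1)$.

**Algorithm 1** REFINE$(F,K,i)$

1. Run Greedy on $F$ outside $K$ for $k/\epsilon$ steps, and keep the chosen items. Let $Y$ be the union of their petals.
2. Keep a $\delta$-net of $F$ on $Y$.
3. If $i<m$, call REFINE$(F',K\cup Y,i+1)$ for every class $F'$ of the net.

Following $o_h$ through the recursion gives classes $S=F_0\supseteq F_1\supseteq\dots\supseteq F_m\ni o_h$ and disjoint *layers* $Y_1,\dots,Y_m$. Here $F_i$ is a class of a $\delta$-net on $Y_i$, and its center is kept. Put $K_i=Y_1\cup\dots\cup Y_i$ and $K_0=\emptyset$, and define
$$w_i=\mu(P_h\cap Y_i)\quad(1\le i\le m),\qquad w_{m+1}=\mu(P_h\setminus K_m).$$
These $m+1$ numbers sum to $\mu(P_h)$. The next lemma uses only the properties listed in this paragraph.

**Lemma 5.** *We have $\mathrm{loss}(h)\le w_{m+1}+2m\delta$. Moreover, let $1\le i\le m$, and suppose that a kept item $e\in F_{i-1}$ satisfies $\mu(e\setminus B)\ge\mu(o_h\setminus K_i)-\theta$. Then $\mathrm{loss}(h)\le w_i+2(i-1)\delta+\theta$.*

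*Proof.* If $e\in F_j$, then $e$ is within $2\delta$ of $o_h$ on each of $Y_1,\dots,Y_j$. Hence
$$\mu(e\cap P_h)\ge w_1+\dots+w_j-2j\delta.\tag{2}$$
For the first statement, apply (2) to the center of $F_m$. For the second, apply it with $j=i-1$ and use $\mu(o_h\setminus K_i)\ge w_{i+1}+\dots+w_{m+1}$. □

**Theorem 2.** *Under the local promise, Algorithm 1 keeps at most $4(60k/\epsilon^2)^{mD}$ items per block, and*
$$div_k(C)\ge\Big(\frac m{m+1}-(2m+2)\epsilon\Big)\mathrm{OPT}.$$
*It runs in time polynomial in the input size, $k$, $m$ and $1/\epsilon$.*

*Proof.* A layer is covered by $k/\epsilon$ items of the block, so its weight is at most $div_k(S)/\epsilon\le2V/\epsilon$. By Lemma 1, each net has at most $N=(60k/\epsilon^2)^D$ items. There are at most $N^{i-1}$ calls at level $i$, and each keeps at most $k/\epsilon+N\le2N$ items. The total is at most $4N^m$. The calls at one level work on disjoint families, which gives the running time.

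Fix $h$ and $i\le m$, and consider the greedy run on $F_{i-1}$. Its $k/\epsilon$ petals are disjoint, so one of them meets $B$ in weight at most $2\,\mathrm{OPT}/(k/\epsilon)=2\epsilon\lambda$. By (1), that petal has weight at least $\mu(o_h\setminus K_i)$. Its item therefore satisfies the hypothesis of Lemma 5 with $\theta=2\epsilon\lambda$.

We may thus give up any one of $w_1,\dots,w_{m+1}$. Choosing the smallest, and using $\delta\le\epsilon\lambda$, gives
$$\mathrm{loss}(h)\le\frac{\mu(P_h)}{m+1}+(2m+2)\epsilon\lambda.$$
Lemma 4 completes the proof. □

### 3.3 The Global Promise

Let $D\ge2$ and
$$M=\big\lceil3\epsilon^{-2}(120/\epsilon^2)^D\,k^{D-1}\big\rceil.$$
Call a set $Y$ of topics *simple for $F$* if every subfamily of $F$ that is $\delta$-separated on $Y$ has at most $M$ items. This property is preserved when $Y$ or $F$ shrinks, and the empty set has it.

We will show that $B$ is simple for the first-level class of almost every optimal item that matters. The algorithm does not know $B$. It therefore takes as its next layer the simple set that leaves the least weight uncovered on average. If $B$ is simple, it leaves at least as much uncovered, and a small sample contains a witness to this.

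The core-set is built in three stages.

- Replace each block by its core-set from Theorem 2, with parameters $1/\epsilon$ and $\epsilon^2$ in place of $m$ and $\epsilon$. Afterwards each block has at most $4(60k/\epsilon^4)^{D/\epsilon}$ items. All later steps, including the definitions of $V$, $u$ and $\delta$, refer to these reduced blocks.
- Perform steps 1 and 2 of REFINE$(S,\emptyset,1)$, obtaining the layer $Y_1$ and its classes. By (1),
$$\mu(e\setminus Y_1)\le u\quad\text{for all }e\in S.\tag{3}$$
- If $m\ge2$, call PEEL$(F,Y_1,2)$ for each class $F$.

The output consists of the items kept in the last two stages.

**Algorithm 2** PEEL$(F,K,i)$

Set $G=F$. While $G\ne\emptyset$:

1. Among the sets $Y\subseteq(\bigcup F)\setminus K$ that are simple for $F$, choose one that minimizes $\tau=\operatorname{avg}_{e\in G}\mu(e\setminus(K\cup Y))$.
2. Keep a multiset $Q$ of $4k/\epsilon^2$ items given by Lemma 2 for $G$, $K$ and $u$.
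3. Let $H=\{e\in G:\mu(e\setminus(K\cup Y))\le\tau+\delta\}$. Keep a $\delta$-net of $H$ on $Y$, and remove $H$ from $G$.
4. If $i<m$, call PEEL$(F',K\cup Y,i+1)$ for every class $F'$ of this net.

Lemma 2 applies in step 2 because of (3). All choices can be made deterministically by exhaustive search.

**Theorem 3.** *Fix $D\ge2$, $m$ and $\epsilon$. Under the global promise, this construction keeps $O\big(k^{m(D-1)+1}\log^{m-1}k\big)$ items per block, and*
$$div_k(C)\ge\Big(\frac m{m+1}-(2m+10)\epsilon\Big)\mathrm{OPT}.$$

*Proof.* We first bound the size. By (3), $\tau\le u$. By Markov's inequality, each iteration leaves at most a fraction $\tau/(\tau+\delta)\le1/(1+\epsilon)$ of $G$. The reduced blocks have polynomial size, so each call makes $O(\log k)$ iterations.

An iteration creates at most $M$ classes, since $Y$ is simple. It keeps at most $M+4k/\epsilon^2=O(k^{D-1})$ items. There are $O(k^D)$ classes at the first level, so the total size is $O(k^D(k^{D-1}\log k)^{m-1})$.

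By Theorem 2, the first stage retains at least a fraction $1-4\epsilon$ of the optimum. It preserves the global promise. For the rest of the proof, $\mathrm{OPT}$, $\lambda$ and the $o_h$ refer to the reduced blocks, and $B$ is given by Lemma 4. It suffices to show that
$$\sum_h\mathrm{loss}(h)\le\Big(\frac1{m+1}+(2m+6)\epsilon\Big)\mathrm{OPT}.\tag{4}$$

Each $o_h$ again has classes $F_i$ and layers $Y_i$. For $i\ge2$, these come from the iteration that removes $o_h$ from $G$. So Lemma 5 applies. Two bounds hold for every $h$:
$$\mathrm{loss}(h)\le w_1+2\epsilon\lambda,\qquad\mathrm{loss}(h)\le2u.\tag{5}$$
The first follows from the greedy run at level 1, as in Theorem 2. For the second, the center of $F_1$ misses at most $\delta$ of $o_h$ inside $Y_1$, and by (3) at most $u$ outside it.

Call $h$ *active* if $w_1>4\epsilon\lambda$ and the block of $o_h$ has $u\ge\epsilon\lambda$. By (5), every other index has loss at most $6\epsilon\lambda$. Call an active index *bad* if $B$ is not simple for its class $F_1$.

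**Claim 1.** *At most $\epsilon k$ indices are bad.*

*Proof.* Put $\eta=\epsilon^2\lambda/2$, and let $\mathcal N$ be an $\eta$-net on $B$ of the union of all blocks. By the global promise and Lemma 1, $|\mathcal N|\le(120k/\epsilon^2)^D$. Say that an active index $h$ *uses* $T\in\mathcal N$ if $d_B(e,T)\le\eta$ for some $e$ in the class $F_1$ of $o_h$.

Suppose $h$ is bad. Its class contains more than $M$ items at pairwise distance greater than $\delta\ge2\eta$ on $B$. No two of them are within $\eta$ of the same net item. So $h$ uses more than $M$ items of $\mathcal N$.

Next, fix $T$, and suppose that $h$ uses $T$ through the item $e$. Since $P_h\subseteq B$, inequality (2) gives
$$\mu(T\cap P_h)\ge w_1-2\delta-\eta\ge\epsilon\lambda.$$
The item $e$ is within $2\delta$ of $o_h$ on $Y_1$, and by (3) it has weight at most $u$ outside $Y_1$. Hence
$$\mu\big((T\cap B)\setminus o_h\big)\le\eta+2\delta+u\le2\lambda.$$
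Let $h_0$ be the least index that uses $T$. For the other indices $h$ that use $T$, the sets $T\cap P_h$ are disjoint subsets of $(T\cap B)\setminus o_{h_0}$. Thus at most $1+2/\epsilon\le3/\epsilon$ indices use $T$.

By double counting, the number of bad indices is at most $3|\mathcal N|/(\epsilon M)\le\epsilon k$. □

By (5) and Claim 1, the bad indices have total loss at most $2\epsilon\,\mathrm{OPT}$.

Now let $h$ be active and not bad, and let $2\le i\le m$. Consider the iteration of PEEL$(F_{i-1},K_{i-1},i)$ that removes $o_h$. Since $B$ is simple for $F_1\supseteq F_{i-1}$, the set $(B\cap\bigcup F_{i-1})\setminus K_{i-1}$ was a candidate in step 1. Therefore
$$\operatorname*{avg}_{e\in G}\mu\big(e\setminus(K_{i-1}\cup B)\big)\ \ge\ \tau\ \ge\ \mu(o_h\setminus K_i)-\delta.$$
As $\mu(B)\le2k\lambda$ and $u\le\lambda$, each of the two error terms in Lemma 2 is at most $\epsilon\lambda$. So some kept item $e\in Q\subseteq F_{i-1}$ satisfies
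$$\mu(e\setminus B)\ge\mu(o_h\setminus K_i)-3\epsilon\lambda.$$

Lemma 5 now gives $\mathrm{loss}(h)\le w_i+(2m+1)\epsilon\lambda$. The same bound holds for $i=1$ by (5), and for $i=m+1$ by Lemma 5. We choose the smallest $w_i$.

We conclude that every index that is not bad, active or otherwise, has loss at most $\mu(P_h)/(m+1)+(2m+4)\epsilon\lambda$. Adding the loss of the bad indices proves (4). □

## 4. NON-EXISTENCE OF BETTER CORE-SETS

One construction gives all the lower bounds. Its parameters are integers $D_1,\dots,D_r\in\{1,\dots,D\}$ and a prime $q\ge D$. Put $E=D_1+\dots+D_r$. All topics have weight 1.

**The template.** A *node at level $i$* is a sequence $(p_1,\dots,p_{i-1})$ of polynomials over $\mathbb F_q$ with $\deg p_j<D_j$. Each node $v$ at a level $i\le r$ has its own $q^2$ topics $(v,x,y)$, where $x,y\in\mathbb F_q$. For every sequence $p=(p_1,\dots,p_r)$ with $\deg p_j<D_j$, there is an item
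$$e_p=\big\{\big((p_1,\dots,p_{i-1}),\,x,\,p_i(x)\big):1\le i\le r,\ x\in\mathbb F_q\big\}.$$
This gives $q^E$ distinct items of size $rq$. The item $e_0$, whose polynomials are all zero, is called *planted*.

**The instance.** Call a topic *shared* if its node is a sequence of zeros (possibly empty) and $y\ne0$. Call all other topics *private*. There are at most $rq^2$ shared topics, and $e_0$ contains none of them.

Take several copies of the template that have the shared topics in common and have disjoint copies of the private topics. Each copy is a block. Finally, rename all topics by a uniformly random permutation.

**Lemma 6.** *Each block has VC-dimension at most $\max_iD_i$. Their union has VC-dimension at most $\max\{D_1,\ D_2+1,\dots,D_r+1\}$.*

*Proof.* Let $Z\neq\emptyset$ be shattered by the union. Some item $e$ contains $Z$, so the topics of $Z$ at any one level lie in a single node.

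Suppose that $Z$ has $D_i+1$ topics at level $i$. Omit one of them, in such a way that a private topic remains if there was one. An item containing the remaining $D_i$ topics passes through the same node as $e$. By interpolation, it has the same polynomial $p_i$. If any of the $D_i+1$ topics is private, it also belongs to the same copy as $e$. So it contains the omitted topic, which contradicts shattering. Hence $Z$ has at most $D_i$ topics at level $i$.

Let $i$ be the deepest level that $Z$ meets, let $z\in Z$ be at that level, and let $Z'$ be the part of $Z$ at lower-numbered levels. Every item containing $z$ has the same $p_1,\dots,p_{i-1}$ as $e$. If it comes from the copy of $e$, it contains all of $Z'$. Otherwise it contains exactly the shared topics of $Z'$.

The items containing $z$ must shatter $Z'$, and they have at most two traces on it. So $|Z'|\le1$. If $i=1$, then $Z'$ is empty. If $Z$ is shattered by a single block, there is only one trace, and again $Z'$ is empty. □

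**Lemma 7.** *A core-set of size $s$, even a randomized one, keeps the planted item of a given block with probability at most $s/q^E$.*

*Proof.* The block is the image $\phi(F)$ of the template $F$ under a uniformly random injection $\phi$ of its topics. For a sequence $a=(a_1,\dots,a_r)$ with $\deg a_j<D_j$, define
$$\sigma_a\big((p_1,\dots,p_{i-1}),x,y\big)=\big((p_1+a_1,\dots,p_{i-1}+a_{i-1}),\,x,\,y+a_i(x)\big).$$
This permutation maps $e_p$ to $e_{p+a}$, so it preserves $F$. Since $\phi\sigma_a$ is distributed as $\phi$, the probability that $\phi(e_a)\in c(\phi(F))$ is the same for all $a$. These $q^E$ probabilities sum to at most $s$. □

**Lemma 8.** *With $k$ blocks, the optimum is $krq$. If exactly $b$ of them keep their planted item, then*
$$div_k(C)\le rq^2+k\big((r-1)q+D-1\big)+bq.$$

*Proof.* The $k$ planted items are disjoint, and all items have size $rq$. For $p\ne0$, let $p_i$ be its first nonzero polynomial. It has at most $D-1$ roots, so $e_p$ has at most $D-1$ private topics at level $i$. Hence $e_p$ has at most $(r-1)q+D-1$ private topics in all. A planted item exceeds this count by at most $q$. Adding all the shared topics gives the bound. □

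**Theorem 4.** *Fix $D\ge1$, $\beta\ge1$ and $m\ge1$. Consider an $\alpha$-composable core-set of size $s=k^\beta$, as $k\to\infty$.*

*(a) If $\beta\le D$, then under the global promise $\alpha=\Omega(k^{\min\{1/2,\,1-\beta/D\}})$ for deterministic core-sets, and $\alpha=\Omega(k^{\min\{1/2,\,(D-\beta)/(D+1)\}})$ for randomized ones.*

*(b) If $\beta<(m+1)D$, then $\alpha\ge1+1/m-o(1)$ under the local promise, even with randomization.*

*(c) If $D\ge2$ and $\beta<(m+1)(D-1)+1$, then $\alpha\ge1+1/m-o(1)$ under the global promise, even with randomization.*

*Proof.* (a) Take $r=1$ and $D_1=D$. By Lemma 6, the global promise holds.

For a deterministic core-set, choose a prime $q$ between $\max\{\sqrt k,(2s)^{1/D}\}$ and twice this value, and take $2k$ copies. By Lemma 7, for some renaming at least $k$ blocks discard their planted item. Let the instance consist of $k$ such blocks. Lemma 8 gives $div_k(C)\le q^2+k(D-1)\le Dq^2$. Hence $\alpha\ge k/(Dq)$.

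For a randomized core-set, choose a prime $q$ between $\max\{\sqrt k,(sk)^{1/(D+1)}\}$ and twice this value, and take $k$ copies. Lemmas 7 and 8 give
$$\mathbb E\,div_k(C)\le Dq^2+kqs/q^D\le(D+1)q^2.$$
Some fixed renaming satisfies the same bound, so $\alpha\ge k/((D+1)q)$.

(b, c) Take $r=m+1$ and $D_1=D$. For $i\ge2$, take $D_i=D$ in (b) and $D_i=D-1$ in (c). By Lemma 6, the respective promise holds, and in both cases $E>\beta$.

Choose a prime $q=\Theta(k/\log k)$ and take $k$ copies. Lemmas 7 and 8 give
$$\frac{\mathbb E\,div_k(C)}{\mathrm{OPT}}\le\frac qk+\frac m{m+1}+\frac Dq+\frac s{q^E}=\frac m{m+1}+o(1).$$
Again some fixed renaming satisfies this bound. □

*Proof of Theorem 1.* The lower bounds are given by Theorem 4, with $m=\lfloor\beta/D\rfloor$ in case 2 and $m=\lfloor\frac{\beta-1}{D-1}\rfloor$ in case 3. With the same $m$ and any fixed $\epsilon$, the core-sets of Theorems 2 and 3 have size below $k^\beta$ for large $k$. This gives the upper bounds in these two cases.

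In case 1, put $s=k^\beta$ and use the better of the two parts of Lemma 3. For a deterministic core-set, take $\rho=\lfloor s^{1/D}/60\rfloor$ and $p=1$. The size is at most $(60\rho)^D\le s$, and the factor is $O(k^{1-\beta/D})$.

For a randomized core-set, take $\rho=\lfloor(sk)^{1/(D+1)}/2\rfloor\le k/2$. Keep a uniformly random set of $\lfloor s/2\rfloor$ net items, or the whole net if it is smaller. Then $1/p=O(1+\rho^D/s)=O(k/\rho)$, and the factor is $O(k^{(D-\beta)/(D+1)})$. □

## 5. CONCLUSIONS AND OPEN PROBLEMS

In bounded VC-dimension, coverage has composable core-sets of polynomial size with any fixed factor above 1. For $D\ge2$ the exponent of the size must grow as the factor approaches 1, and it does so in discrete steps. Each step costs $D$ in the exponent when only the blocks are known to be simple, and $D-1$ when their union is.

Several questions remain. At the jump points excluded in Theorem 1, our bounds only place the factor between the two adjacent steps. We do not know whether the size in Theorem 3 can be achieved in polynomial time, or without the logarithms. Finally, our hard instances are algebraic, and it would be interesting to determine the corresponding trade-offs for disks and for halfspaces.

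## 6. REFERENCES

[1] S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

[2] A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. In *SoCG*, 2012.

[3] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

[4] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[5] M. Ceccarello, A. Pietracaprina, G. Pucci, and E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB*, 10(5), 2017.

[6] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[7] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

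[8] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69(2):217–232, 1995.

[9] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[10] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

[11] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14:265–294, 1978.

[12] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49(2):149–167, 1994.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.
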